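# The null-controllable states of underactuated parabolic-transport systems with constant coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear evolution systems with constant coefficients on the torus $\mathbb T^N$, driven by a localized control through an arbitrary matrix, and we give conditions under which localizing the control costs no derivative. Assume that the system is differential and well-posed in $L^2$, that each mode is conservative or superlinearly damped (which is automatic if $N=1$), and that the fully actuated system is null-controllable from a relatively compact open subset of the control region. Then, for every control matrix, any state that an $L^2$ control on the whole torus steers to zero in a shorter time can be steered to zero by a localized $L^2$ control. The same conclusion holds, under the geometric control condition, for parabolic-transport systems whose transport part is uniformly diagonalizable with $C^1$ eigenvalues. On the circle and above the minimal time, we deduce the exact space of null-controllable $L^2$ data of every such system, which solves a problem left open by Koenig and Lissy. This space is defined by the Kalman constraints and finitely many differential conditions. For $d$ equations, at most $d(d-1)$ derivatives are needed, and this bound is attained for every $d\ge2$.

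## 1 Introduction

### 1.1 Context and state of the art

A distributed control can be restricted in two ways: it may act on only part of the domain, and it may have fewer components than the state. For constant coefficients on a torus, the second restriction alone is a question about ordinary differential equations, one for each Fourier mode. The difficulty is to impose both restrictions. For coupled heat equations, smoothing absorbs any polynomial loss, and a Kalman condition on each mode decides null-controllability [ABDG09, LZ19]. If some modes are not damped, the lost derivatives determine which states can be controlled.

Parabolic-transport systems on the circle are a model case. Beauchard, Koenig and Le Balc'h [BKL20] found their minimal control time $T^*$ when all $d$ equations are controlled. Koenig and Lissy [KL23] treated arbitrary control matrices. Under the Kalman condition and for $T>T^*$, they steer all data in $H^{4d(d-1)}$ to zero, and they show that $L^2$ regularity does not suffice in general. Both articles leave open the identification of the null-controllable data [BKL20, §1.2.3], [KL23, §1.4]. A gap remains even for two equations, where [KL23, §5.1] conjectures that $H^1\times L^2$ regularity is not always enough.

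The method of [KL23] is that of fictitious controls and algebraic solvability [CL14, LL17]. It differentiates a control of the fully actuated system, and so it uses more regularity than the problem requires.

Sharp or nearly sharp spaces are known for particular structures: the linearized compressible Navier–Stokes equations in dimension one [CMRR14], two coupled waves [DLL14], and one-dimensional wave-heat or heat cascades [LPT26a, LPT26b]. Olive [Oli26] describes the null-controllable states of systems that are controllable up to finite-dimensional spaces. That assumption fails in $L^2$ when derivatives are lost.

We show that, for a large class of systems in any dimension, the two restrictions on the control are independent. The exact space can then be computed mode by mode.

### 1.2 Presentation of the systems under study

Let $\mathbb T^N=(\mathbb R/2\pi\mathbb Z)^N$, $D_x=-i\nabla$ and $T>0$. The control region is an open set $\Omega\subset(0,T)\times\mathbb T^N$ that contains points with $t$ arbitrarily close to $T$. The main example is $(0,T)\times\omega$, but moving regions are allowed. We consider
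$$\partial_tf=L(D_x)f+M(D_x)u,\qquad f(0)=f_0\in L^2(\mathbb T^N)^d.\tag{Sys}$$
Here $L(n)\in\mathcal M_d(\mathbb C)$ and $M(n)\in\mathcal M_{d,m}(\mathbb C)$ for $n\in\mathbb Z^N$, and $u\in L^2(\Omega)^m$ is extended by zero. The equation is solved on each Fourier coefficient $c_n(f)$.

We denote by $\mathcal N(\Omega)$ the space of data $f_0$ for which some control gives $f(T)=0$. The *fully actuated* system is the one with $M=I_d$. It is *null-controllable from* $\Omega$ if $\mathcal N(\Omega)=L^2(\mathbb T^N)^d$.

We will use the following hypotheses.

- **(H.1)** There is $C$ such that $|e^{tL(n)}|\le Ce^{Ct}$ for all $t\ge0$ and $n\in\mathbb Z^N$.
- **(H.2)** There are $C_0,c_0>0$ and $\gamma>1$ such that every eigenvalue $\lambda$ of every $L(n)$ satisfies $|\Re\lambda|\le C_0$ or $\Re\lambda\le-c_0|n|^\gamma$.

Under (H.2), eigenvalues with $|\Re\lambda|\le C_0$ are called *conservative*, and the others *damped*. Nothing is assumed about gaps or multiplicities.

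We call (Sys) a *parabolic-transport system* if $d=d_{\rm h}+d_{\rm p}$ with $d_{\rm h},d_{\rm p}\ge1$, and
$$L(\xi)=-\begin{pmatrix}0&0\\0&D(\xi)\end{pmatrix}-i\begin{pmatrix}A'(\xi)&A_{12}(\xi)\\A_{21}(\xi)&A_{22}(\xi)\end{pmatrix}-K,$$
where the three matrices are homogeneous polynomials of degrees $2$, $1$ and $0$, and:

- the eigenvalues of $D(\xi)$ have positive real part for $\xi\ne0$;
- $A'(\xi)$ is diagonalizable by matrices of uniformly bounded condition number;
- the eigenvalues of $A'(\xi)$ are given by real functions $\mu_l(\xi)$ that are positively homogeneous of degree one and $C^1$ away from $0$. They may cross.

The *rays* of such a system are the curves $t\mapsto(t,x_0+tv)$, with $x_0\in\mathbb T^N$ and
$$v\in\mathcal V:=\{\nabla\mu_l(\eta):|\eta|=1,\ 1\le l\le d_{\rm h}\}.$$

For $N=1$ and constant $M$, we recover the systems of [BKL20, KL23]:
$$\partial_tf-B\partial_x^2f+A\partial_xf+Kf=Mu\mathbf 1_\omega,\qquad B=\operatorname{diag}(0,D).\tag{1}$$
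Let $\ell(\omega)$ be the largest length of a component of $\mathbb T\setminus\omega$. Set $T^*=\ell(\omega)/\min_{\mu\in\operatorname{Sp}A'}|\mu|$, with $T^*=\infty$ if $0\in\operatorname{Sp}A'$. For $T>T^*$, the region $(0,T)\times\omega$ meets every ray.

### 1.3 Main results

**Theorem 1.** *Assume one of the following.*

- *(a) $L$ is a polynomial satisfying (H.1) and (H.2), and the fully actuated system is null-controllable from an open set $\Omega_0\Subset\Omega$.*
- *(b) The system is parabolic-transport, and $\Omega$ meets every ray.*
- *(c) $L$ is any multiplier satisfying (H.1), and the fully actuated system is null-controllable in every time from every nonempty open subset of $\mathbb T^N$.*

*Then, for every $T'\in(0,T)$, there is a bounded linear operator*
$$\mathcal R:L^2((0,T')\times\mathbb T^N)\to L^2(\Omega)$$
*with the following property. For all $m$, $M$, $f_0$ and $u\in L^2((0,T')\times\mathbb T^N)^m$, the controls $u$ and $(\mathcal Ru_1,\dots,\mathcal Ru_m)$ produce the same state at time $T$. In particular, for every $M$,*
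$$\mathcal N((0,T')\times\mathbb T^N)\subset\mathcal N(\Omega)\subset\mathcal N((0,T)\times\mathbb T^N).\tag{2}$$

The operator $\mathcal R$ does not depend on $M$, and no Kalman condition is assumed.

To compute the spaces in (2), let $E_n$ be the range of the Kalman matrix
$$\big(M(n)\ \ L(n)M(n)\ \cdots\ L(n)^{d-1}M(n)\big).$$
Let $\varsigma_n$ be its least nonzero singular value, with $\varsigma_n=1$ if the matrix vanishes. Set
$$E=\{f\in L^2(\mathbb T^N)^d:\ c_n(f)\in E_n\text{ for all }n\}.$$
Let $\Pi_n$ be the spectral projection of $L(n)$ onto its conservative eigenvalues, and put
$$G_n=\int_0^1e^{-tL(n)}\Pi_nM(n)\big(e^{-tL(n)}\Pi_nM(n)\big)^*dt.$$
The range of $G_n$ is $\Pi_nE_n$, so $p_n(X):=|G_n^{-1/2}\Pi_nX|$ is defined for $X\in E_n$. We need one more hypothesis.

- **(H.3)** For each $\varepsilon>0$, we have $\varsigma_n\ge e^{-\varepsilon|n|^\gamma}$ for all but finitely many of the $n$ at which $L(n)$ has a damped eigenvalue.

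For polynomial $L$ and $M$, it is automatic if $N=1$ or if the coefficients are algebraic numbers (Lemma 7).

**Theorem 2.** *In cases (a) and (b) of Theorem 1, if (H.3) holds, then*
$$\mathcal N(\Omega)=\Big\{f_0\in E:\ \sum_np_n(c_n(f_0))^2<\infty\Big\}.$$

On the circle, this is a differential condition.

**Theorem 3.** *For each system (1), there are $r\le d_{\rm h}$ polynomial row vectors $Q_1,\dots,Q_r$, depending only on $(B,A,K,M)$, such that for every nonempty open $\omega$ and every $T>T^*$,*
$$\mathcal N((0,T)\times\omega)=\{f_0\in E:\ Q_j(D_x)f_0\in L^2(\mathbb T)\text{ for }1\le j\le r\}.$$
*Their leading coefficients are linearly independent and involve only the transport components. Set $s_*=\max_j\deg Q_j$, with $s_*=0$ if $r=0$. Then:*

1. *for $s\ge0$, this space contains $E\cap H^s(\mathbb T)^d$ if and only if $s\ge s_*$;*
2. *$s_*\le d(d-1)$;*
3. *for every $d\ge2$, there is a real system with $A=I_d$ and $m=1$ such that $E_n=\mathbb C^d$ for all $n$ and $s_*=d(d-1)$.*

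The $Q_j$ are computed in §4.2 from a Smith normal form.

**Remark 4.**

- For $N=1$ and polynomial $L$, (H.1) implies (H.2) by Lemma 7. So case (a) places no structural restriction on a well-posed differential system on the circle.
- Under (H.1), the inclusions (2) imply that the fully actuated system is null-controllable from $\Omega$. The controllability assumption in (a) is therefore necessary, up to the passage from $\Omega$ to $\Omega_0$. For $\Omega=(0,T)\times\omega$, it holds if that system is null-controllable in a time $T_0<T$ from some $\omega_0\Subset\omega$.
- Case (a) fails for general multipliers. On $\mathbb T$, take $L(n)=\operatorname{diag}(0,-n^2)$ for even $n$ and $L(n)=\operatorname{diag}(-n^2,0)$ for odd $n$. The fully actuated system is null-controllable from any open $\omega_0\supset[0,\pi]$. One first removes the static modes, and then the heat modes with controls of the right parity in $\omega_0\cap(\omega_0+\pi)$. For $M=(1,1)^\top$, the even modes of $f_1$ plus the odd modes of $f_2$ form a function whose time derivative is $u$. This function cannot be changed outside the control region.

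### 1.4 Scope, method and organization of the article

Theorem 1 reduces to one scalar inequality of Ingham type, in which neither $M$ nor the eigenvectors of $L$ appear. If it fails on the conservative modes, translation in frequency gives a nonzero limit that vanishes on the observation region. The main observation is that the translated resolvents converge to a *rational* matrix on the frequencies of this limit. Algebraic solvability can then be carried out after passing to the limit, where differentiation costs nothing.

Several tools are borrowed. Weak limits of translates go back to Beurling [Beu89], and limits of translated polynomials are Hörmander's localizations at infinity [Hör83, §10.2]. Translations in physical space are used for observability in [Sim26]. The argument with minors is McCoy's [McC48]. Convolving and summing biorthogonal functions follows Kahane [Kah62], and removing one frequency follows Haraux [Har89]. The spectrum is split as in [LZ98, BKL20], and the damped modes are treated by the Lebeau–Robbiano method [LR95] in Miller's form [Mil10].

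We do not treat variable coefficients or the time $T=T^*$. We do not know whether (H.2) can be removed from case (a) when $N\ge2$.

Section 2 contains preliminary results. Section 3 proves Theorem 1, and Section 4 proves Theorems 2 and 3. Section 5 gives applications, including the conjecture of [KL23].

## 2 Notations and preliminary results

The torus carries its Haar probability measure, and $e_n(x)=e^{in\cdot x}$. An *exponential polynomial* is a solution of a monic scalar ODE with constant coefficients and of order at most $d$. Its *exponents* are the roots of its minimal equation. Let $\mathcal E$ be the set of exponential polynomials whose exponents satisfy $|\Re\lambda|\le C_0$. We write $\|z\|=\|z\|_{L^2(0,1)}$.

The first lemma is a form of Turán's inequality. Its constants do not depend on the exponents.

**Lemma 5.** *Let $z$ be an exponential polynomial.*

1. *If its exponents satisfy $\Re\lambda\le C_0$ and $a<b<b'$, then $\|z\|_{L^2(a,b')}\le C\|z\|_{L^2(a,b)}$. On $\mathcal E$, the $L^2$ norms over any two bounded intervals are equivalent.*
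2. *If its exponents satisfy $\Re\lambda\le-\rho\le0$, then for all $h>0$,*
$$\|z\|_{L^2(h,2h)}\le C_de^{-\rho h/2}\|z\|_{L^2(h/4,h/2)}.$$

*Proof.* Suppose first that all exponents have nonpositive real part. List them with multiplicity, and add zeros to get $\lambda_1,\dots,\lambda_d$. If $\mathsf T_s$ is translation by $s>0$, then $\prod_i(\mathsf T_s-e^{\lambda_is})z=0$. Expanding this product gives
$$\|z\|_{L^2(a+ds,\,a+(d+1)s)}\le2^d\|z\|_{L^2(a,\,a+ds)}.$$
Iteration gives the first inequality of item 1, with a constant depending only on $d$ and $(b'-a)/(b-a)$. Apply this to $e^{-C_0t}z(t)$ and $e^{-C_0t}z(-t)$ for item 1, and to $e^{\rho t}z(t)$ for item 2. ∎

**Lemma 6.** *Let $z_j\in\mathcal E$ with $\|z_j\|\le1$. A subsequence converges weakly in $L^2_{\rm loc}$ to some $z\in\mathcal E$, and each exponent of $z$ is a limit of exponents of the $z_j$. If $\|z_j\|=1$, there are reals $\tau_j$ such that a subsequence of $e^{-i\tau_jt}z_j$ has a nonzero weak limit.*

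*Proof.* We may assume that the $z_j$ are nonzero and have the same order. After extraction, the real parts of the exponents converge. Each exponent, and each difference of two exponents, either converges or tends to infinity. Group together the exponents whose differences converge. Then
$$z_j=\sum_ce^{i\tau_{j,c}t}w_{j,c},$$
where $|\tau_{j,c}-\tau_{j,c'}|\to\infty$ for $c\ne c'$, and $w_{j,c}$ solves a monic ODE with convergent coefficients. We take $\tau_{j,c}=0$ for the group of convergent exponents, if there is one. For the other groups, $|\tau_{j,c}|\to\infty$.

Put $m_j=\max_c\|w_{j,c}\|$. After extraction, $w_{j,c}/m_j\to w_c$ locally uniformly. By the Riemann–Lebesgue lemma,
$$\|z_j\|^2/m_j^2\to\sum_c\|w_c\|^2\in[1,d].$$
So $m_j$ is bounded, and only the group of convergent exponents contributes to the weak limit. If $\|z_j\|=1$, then $m_j$ is also bounded below. We then choose $\tau_j=\tau_{j,c}$ for a group with $w_c\neq0$. ∎

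**Lemma 7.**

1. *A parabolic-transport system satisfies (H.2) with $\gamma=2$. Its conservative eigenvalues satisfy $\min_l|\lambda+i\mu_l(n)|\le C$.*
2. *If $N=1$ and $L$ is a polynomial, then (H.1) implies (H.2) with $\gamma=2$.*
3. *Let $L$ and $M$ be polynomials. If $N=1$, or if their coefficients are algebraic, then $\varsigma_n\ge c(1+|n|)^{-C}$.*

*Proof.* 1. Choose $c_0$ such that $\Re\operatorname{Sp}D(\eta)\ge2c_0$ for $|\eta|=1$. Let $|n|$ be large and $\Re\lambda\ge-c_0|n|^2$. The lower right block of $\lambda-L(n)$ then has an inverse of norm $O(|n|^{-2})$. Its Schur complement is $\lambda+iA'(n)+O(1)$. By uniform diagonalizability, this matrix is invertible unless $\min_l|\lambda+i\mu_l(n)|\le C$. The finitely many other $n$ are absorbed in the constants.

2. This is a classical argument. As $n\to+\infty$, each eigenvalue is a convergent Puiseux series. Replacing $n$ by $e^{i\pi k}n$, with $k\in\mathbb Z$, gives eigenvalues of $L(\pm n)$.

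Let $cn^\alpha$ be the first term that is not an imaginary multiple of an integer power of $n$. If there is none, or if $\alpha\le0$, the real part is bounded. Otherwise (H.1) gives $\Re(ce^{i\pi k\alpha})\le0$ for all $k$. If $e^{i\pi\alpha}\neq1$, the numbers $ce^{i\pi k\alpha}$ have mean zero, so they are all imaginary. Then $c$ is imaginary and $\alpha$ is an integer, a contradiction. Hence $\alpha$ is a positive even integer and $\Re c<0$. The case $n\to-\infty$ is the same.

3. Each minor of the Kalman matrix is a polynomial in $n$. Its nonzero values have modulus at least $c(1+|n|)^{-C}$. This is clear if $N=1$. For algebraic coefficients, clear denominators and take the norm down to $\mathbb Q$. Finally, if the matrix has rank $q$, the product of its nonzero singular values bounds every minor of size $q$. ∎

## 3 Localization of the controls

### 3.1 Reduction to a scalar inequality

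A *family* $\mathcal S=(\mathcal S_n)_{n\in\mathbb Z^N}$ consists of finite-dimensional, translation-invariant spaces of smooth functions $\mathbb R\to\mathbb C^q$. An *$\mathcal S$-sum* is a finite sum $y=\sum_ny_n(t)e_n$ with $y_n\in\mathcal S_n$.

Let $\mathcal Y_n$ be the span of the entries of $t\mapsto e^{tL(n)}$. By the Cayley–Hamilton theorem, its elements are exponential polynomials. Under (H.2), it splits into conservative and damped parts, $\mathcal Y_n=\mathcal Y_n^{\rm c}\oplus\mathcal Y_n^{\rm d}$.

Put $\check y(t,x)=y(T-t,-x)$, and let $\check\Omega$ be the image of $\Omega$ under the same reflection. This reflection maps rays to rays.

**Proposition 8.** *In each case of Theorem 1, and for each $\varepsilon\in(0,T)$, there is $C$ such that all $\mathcal Y$-sums satisfy*
$$\|y\|_{L^2((\varepsilon,T)\times\mathbb T^N)}\le C\|y\|_{L^2(\check\Omega)}.\tag{3}$$

*Proof of Theorem 1 from Proposition 8.* Take $\varepsilon=T-T'$. For scalar $u\in L^2((0,T')\times\mathbb T^N)$, inequality (3) gives
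$$\Big|\int u\check y\Big|\le C\|u\|_{L^2}\|\check y\|_{L^2(\Omega)}.$$
Let $\mathcal Ru$ be the element of least norm in $L^2(\Omega)$ such that $\int(\mathcal Ru)\check y=\int u\check y$ for all $\mathcal Y$-sums. By the Riesz theorem, it exists and depends linearly and continuously on $u$.

Taking for $y$ the entries of $e^{tL(n)}e_n$, we obtain the matrix identity
$$\int_0^Te^{(T-t)L(n)}\,c_n\big(u(t)-\mathcal Ru(t)\big)\,dt=0.$$
Apply this to each component of the control, and multiply on the right by the corresponding column of $M(n)$. Duhamel's formula gives the result. ∎

### 3.2 Conservative modes

A *wave* is a distribution $y=\sum_ny_n(t)e_n$ on $\mathbb R\times\mathbb T^N$ with $y_n\in\mathcal E$ and $\sup_n\|y_n\|<\infty$. We put $S(y)=\{n:y_n\ne0\}$. A wave is *smooth* if all its derivatives are waves. Given a nonempty compact set $F$, a wave is *hidden* if it is nonzero and vanishes in a neighborhood of $F$.

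Convolution with a sufficiently concentrated mollifier turns a hidden wave into a smooth hidden wave. A differential operator with constant coefficients maps a smooth hidden wave to a smooth hidden wave or to zero. Neither operation creates new exponents in any $y_n$.

**Lemma 9.** *Let $y^j$ be waves with $\|y^j_{n_j}\|=\sup_n\|y^j_n\|=1$. There are reals $\tau_j$ such that a subsequence of $e^{-i\tau_jt}e_{-n_j}y^j$ converges in distributions to a nonzero wave $y$. Each exponent of $y_k$ is a limit of numbers $\lambda_j-i\tau_j$, where $\lambda_j$ is an exponent of $y^j_{n_j+k}$.*

*Proof.* Choose $\tau_j$ by applying Lemma 6 to $y^j_{n_j}$. Then apply that lemma to each sequence $e^{-i\tau_jt}y^j_{n_j+k}$, and extract diagonally. By Lemma 5, these coefficients are bounded in $L^2_{\rm loc}$ uniformly in $j$ and $k$. So their convergence implies convergence in distributions. ∎

**Proposition 10.** *In cases (a) and (b), there is an open set $O_0\Subset\check\Omega$ such that all $\mathcal Y^{\rm c}$-sums satisfy*
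$$\sup_n\|y_n\|\le C\|y\|_{L^2(O_0)}.$$

*Proof in case (a).* Let $F$ be the closure of $\check\Omega_0$, and choose an open $O_0$ with $F\subset O_0\Subset\check\Omega$. By duality, the hypothesis gives
$$\|g(T)\|_{L^2(\mathbb T^N)}\le C\|g\|_{L^2(F)}\tag{4}$$
for all $L^2$ solutions of $\partial_tg=L(D_x)^\top g$. Here $\top$ denotes transposition of the symbol.

*Step 1: A hidden wave.* Suppose that the estimate fails. There are then $\mathcal Y^{\rm c}$-sums $y^j$ with $\max_n\|y_n^j\|=1$ and $\|y^j\|_{L^2(O_0)}\to0$. Lemma 9 and a mollification give a smooth hidden wave $y$ and a sequence $(\tau_j,n_j)$. Each exponent of $y_k$ is a limit of eigenvalues of
$$L_j(k):=L(n_j+k)^\top-i\tau_j.$$
The systems $\partial_tg=L_j(D_x)g$ differ from the transposed system only by a modulation. They satisfy (H.1) and (4) with constants independent of $j$.

*Step 2: The limit resolvent is rational.* Fix a large real $\sigma$. By (H.1), the matrices $R_j(k)=(\sigma-L_j(k))^{-1}$ are bounded uniformly in $j$ and $k\in\mathbb Z^N$. After extraction, $R_j(k)\to R(k)$ for every $k$.

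Write $R_j=H_j/a_j$, where $a_j$ and $H_j$ are the determinant and the adjugate of $\sigma-L_j$. These are polynomials of bounded degree. The restrictions of the pairs $(a_j,H_j)$ **to the set $S(y)$** are therefore nonzero vectors of one finite-dimensional space. Normalize them in this space and extract a convergent subsequence.

The limit is the restriction of a polynomial pair $(a,H)$, and it is not identically zero on $S(y)$. Moreover, $H=aR$ on $S(y)$. Hence $a$ is not identically zero on $S(y)$. Replacing $y$ by $a(D_x)y$, we may assume that
$$a(k)\neq0\quad\text{and}\quad R(k)=H(k)/a(k)\qquad\text{for all }k\in S(y).\tag{5}$$

*Step 3: Algebraic solvability in the limit.* Consider the polynomial matrix
$$P(\lambda,\xi)=a(\xi)I_d-(\sigma-\lambda)H(\xi).$$
We identify polynomials in $(\lambda,\xi)$ with operators in $(\partial_t,D_x)$. If $\lambda_j$ is an eigenvalue of $L_j(k)$, then $I_d-(\sigma-\lambda_j)R_j(k)$ is singular. Thus $\det P(\lambda,k)=0$ for every exponent $\lambda$ of $y_k$, and so $(\det P)^dy=0$. Replacing $y$ by the last nonzero function $(\det P)^iy$, we may assume that $(\det P)y=0$.

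Let $q<d$ be the largest size of a minor of $P$ that does not annihilate $y$. The empty minor is $1$. Take the $q$ rows and $q$ columns of such a minor, and add one more column. Let $\mathbf p$ be the polynomial vector whose entries, on these $q+1$ columns, are the signed maximal minors of this $q\times(q+1)$ block. Its other entries are zero.

Then $g=\mathbf p\,y$ is nonzero. By Laplace expansion, each entry of $P\mathbf p$ is zero or, up to sign, a minor of size $q+1$. Hence $Pg=0$. By (5), this reads
$$g=R(D_x)(\sigma-\partial_t)g.\tag{6}$$
The components of $g$ are smooth waves that vanish near $F$.

*Step 4: Conclusion.* Set $w=(\sigma-\partial_t)g$ and $g^j=R_j(D_x)w$. By dominated convergence and (6), $g^j\to g$ in $C^1([0,T];L^2)$. Therefore
$$(\partial_t-L_j(D_x))g^j=(\partial_t-\sigma)g^j+w\longrightarrow0\quad\text{in }C([0,T];L^2).$$
By Duhamel's formula and (H.1), the exact solutions with initial data $g^j(0)$ also converge to $g$ in $C([0,T];L^2)$. So $g$ satisfies (4), which gives $g(T)=0$.

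The same argument applies to every time derivative of $g$. Each Fourier coefficient of $g$ is analytic in $t$, so $g=0$. This is a contradiction. ∎

*Proof in case (b).* Since $\mathbb T^N\times\mathcal V$ is compact, some compact set $F\subset\check\Omega$ meets every ray. Choose an open $O_0$ with $F\subset O_0\Subset\check\Omega$.

*Step 1: Phases of a hidden wave.* Let $\Phi$ be the set of functions on $\mathbb Z^N$ of the form
$$k\mapsto\mu_l(n+k)+c\qquad\text{or}\qquad k\mapsto v\cdot k+c,$$
with $n\in\mathbb Z^N$, $v\in\mathcal V$ and $c\in\mathbb R$. For $\phi\in\Phi$ and any sequence $(\tau_j,n_j)$, a subsequence of $\phi(n_j+\cdot)+\tau_j$ converges pointwise to $\pm\infty$ or to an element of $\Phi$. This element is affine if $|n_j|\to\infty$, because $\nabla\mu_l$ is continuous and homogeneous of degree zero.

Say that a wave *follows* $\phi_1,\dots,\phi_q\in\Phi$ if $\min_l|\lambda+i\phi_l(k)|$ is bounded over all $k$ and all exponents $\lambda$ of $y_k$. If the waves in Lemma 9 follow $\phi_1,\dots,\phi_q$ with a common bound, then their limit follows the finite limits of the functions $\phi_l(n_j+\cdot)+\tau_j$.

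If the estimate fails, Lemmas 7 and 9 therefore give a hidden wave that follows finitely many elements of $\Phi$. Choose one for which their number $q\geq1$ is minimal.

*Step 2: Sending the frequencies to infinity.* Let $y$ be a smooth hidden wave, and suppose that $\eta\cdot k$ is unbounded on $S(y)$ for some $\eta\in\mathbb R^N$. For each $j$, the quantity $|\eta\cdot k|^j\|y_k\|$ attains its maximum at some $n_j$.

We have $|\eta\cdot n_j|\to\infty$. Otherwise $|\eta\cdot n_j|\le b$ along a subsequence, and any $k\in S(y)$ with $|\eta\cdot k|>b$ contradicts maximality for large $j$. Lemma 9 applies to the normalized waves $(\eta\cdot D_x)^jy$. They all vanish on one neighborhood of $F$, so their limit is hidden.

*Step 3: Reduction to one velocity.* Mollify the wave chosen in Step 1. The set $S(y)$ is infinite, since a finite sum is analytic and cannot be hidden. So Step 2 applies to some $\eta$. After another mollification, we may assume that $y$ is smooth and follows linear functions $v_1\cdot k,\dots,v_q\cdot k$, with $v_l\in\mathcal V$.

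Suppose that $q\ge2$, and put $\eta=v_1-v_2$. If $\eta\cdot k$ is bounded on $S(y)$, the second function can be discarded. If it is unbounded, apply Step 2. The sequences $v_1\cdot n_j+\tau_j$ and $v_2\cdot n_j+\tau_j$ cannot both have finite limits, so the new hidden wave follows fewer functions. Both cases contradict minimality. Hence $q=1$.

*Step 4: Conclusion.* The exponents of $w_k(t)=e^{itv_1\cdot k}y_k(t)$ lie in a bounded set. Thus $|w_k(t)|\le Ce^{C|t|}\|y_k\|$ for $t\in\mathbb C$. It follows that
$$y(t,x+tv_1)=\sum_kw_k(t)e_k(x)$$
is entire in $t$. For each $x$, it vanishes on an interval, because the ray meets $F$. So $y=0$, a contradiction. ∎

### 3.3 Damped modes

We use the following spectral inequality [LZ98, JL99]. For every ball $\mathsf B\subset\mathbb T^N$, there is $C$ such that
$$\|\varphi\|_{L^2(\mathbb T^N)}\le e^{Cr}\|\varphi\|_{L^2(\mathsf B)}$$
for all $r\ge1$ and all $\varphi\in\operatorname{Span}\{e_n:|n|\le r\}$.

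**Proposition 11.** *Assume (H.2). For every ball $\mathsf B$ and every $h>0$, there is $C$ such that all $\mathcal Y^{\rm d}$-sums satisfy*
$$\|y\|_{L^2((h,2h)\times\mathbb T^N)}\le C\|y\|_{L^2((0,2h)\times\mathsf B)}.$$

*Proof.* Let $I$ be the norm on the right. Put $h_j=4^{-j}h$ and $F_j=\|y\|_{L^2((h_j,2h_j)\times\mathbb T^N)}$. Apply the spectral inequality to the modes $|n|\le r$, and item 2 of Lemma 5 to the others. This gives, for all $r\ge1$,
$$F_j\le e^{C_1r}\big(I+e^{-c_0h_jr^\gamma/2}F_{j+1}\big).$$
Take $r=r_j=r_0\alpha^j$, where $\alpha^{\gamma-1}=4$ and $r_0\ge1$ satisfies $c_0hr_0^{\gamma-1}\ge4C_1\alpha$. Then
$$e^{-2C_1r_j}F_j\le e^{-C_1r_j}I+e^{-2C_1r_{j+1}}F_{j+1}.$$
The sequence $F_j$ is bounded, so summing over $j$ gives $F_0\le CI$. ∎

### 3.4 Gluing the estimates

For $X=(t,x)$, put $(\kappa\star y)(X)=\int\kappa(X')y(X+X')\,dX'$. We use the same notation for functions of $t$ alone. Then $\kappa\star(\kappa'\star y)=(\kappa*\kappa')\star y$, where $*$ is convolution.

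Let $O\subset\mathbb R\times\mathbb T^N$ be bounded and open. Let $\psi\in C_c^\infty(\mathbb R)$ be nonnegative and nonzero. A family $\mathcal S$ *has selectors in $O$ with profile $\psi$* if there are kernels $\kappa_{\tau,n}$, bounded in $L^2(O;\mathcal M_q(\mathbb C))$ uniformly in $(\tau,n)\in\mathbb R\times\mathbb Z^N$, such that
$$\begin{aligned}
\kappa_{\tau,n}\star(ze_k)&=0&&\text{for }k\ne n\text{ and }z\in\mathcal S_k,\\
\kappa_{\tau,n}\star(ze_n)&=\big((\psi e^{-i\tau t})\star z\big)e_n&&\text{for every smooth }z.
\end{aligned}\tag{7}$$
The second identity holds for arbitrary $z$. This is what allows selectors to be composed.

**Lemma 12.** *Let $O_0\Subset O$, and let $J$ be a bounded open interval such that $J\times\mathbb T^N$ meets $O$. Suppose that all $\mathcal S$-sums satisfy $\sup_n\|y_n\|_{L^2(J)}\le C\|y\|_{L^2(O_0)}$. Then $\mathcal S$ has selectors in $O$, with a profile supported in $J$.*

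*Proof.* Fix $(\tau,n)$. Let $y$ be a finite sum with $y_k\in\mathcal S_k$ for $k\ne n$, and with $y_n$ an arbitrary smooth function.

Choose a smooth probability density $\varphi$ on $\mathbb T^N$, supported close to $0$. Then $\inf_{k\ne0}|1-c_k(\varphi)|>0$. The function $y-(\varphi e_n)*_xy$ has coefficients $(1-c_{k-n}(\varphi))y_k$. It is therefore an $\mathcal S$-sum, and its norm on $O_0$ is at most $2\|y\|_{L^2(O)}$. Hence
$$\sup_{k\ne n}\|y_k\|_{L^2(J)}\le C\|y\|_{L^2(O)}.$$

Fix a nonzero $\theta\ge0$ in $C_c^\infty(O\cap(J\times\mathbb T^N))$, and put $\psi(t)=c_0(\theta(t))$. We have
$$\int\psi e^{-i\tau t}y_n\,dt=\int\theta e^{-i\tau t}e_{-n}\,y-\sum_{k\neq n}\int c_{n-k}(\theta(t))e^{-i\tau t}y_k\,dt.$$
The Fourier coefficients of $\theta$ decay rapidly. So the left side is bounded by $C\|y\|_{L^2(O)}$, uniformly in $(\tau,n)$. By the Riesz theorem, it equals $\int_O\kappa_{\tau,n}y$ for a kernel of bounded norm. Applying this identity to translates gives (7). ∎

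From now on, $W=(0,\delta)\times B(0,\delta)$ with $\delta>0$ small.

**Lemma 13.** *Suppose that a scalar family $\mathcal S$ has selectors in $O$ with profile $\psi$. There is a nonempty open interval $J'\subset\operatorname{supp}\psi+(0,\delta)$ such that all $\mathcal S$-sums satisfy*
$$\|y\|_{L^2(J'\times\mathbb T^N)}\le C\|y\|_{L^2(O+W)}.$$

*Proof.* Fix a nonzero $\theta\ge0$ in $C_c^\infty(W)$. Put $\Psi=\psi*c_0(\theta)$ and $y^{\tau,n}=(\theta e^{-i\tau t}e_{-n})\star y$. This is an $\mathcal S$-sum. Apply $\kappa_{\tau,n}\star$ to it and evaluate at the origin:
$$\Big|\int\Psi e^{-i\tau t}y_n\,dt\Big|^2\le C\int_O|y^{\tau,n}(X)|^2\,dX.$$
Now $y^{\tau,n}(X)$ is the Fourier transform of $\theta\,y(X+\cdot)$ at $(\tau,n)$. Integrate in $\tau$ and sum in $n$. Plancherel's theorem gives
$$\|\Psi y\|_{L^2}^2\le C\int_O\|\theta\,y(X+\cdot)\|_{L^2}^2\,dX\le C\|y\|^2_{L^2(O+W)}.$$
Choose for $J'$ an interval on which $\Psi$ is bounded below by a positive constant. ∎

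*Proof of Proposition 8.* In every case, the real parts of the eigenvalues are bounded above. By Lemma 5, it suffices to prove (3) with $(\varepsilon,T)$ replaced by some interval $J'\subset(0,\varepsilon)$.

*Step 1: Cases (a) and (b).* Take $O_0$ from Proposition 10, and let $J=(0,\varepsilon/2)$. The set $\check\Omega$ contains points with arbitrarily small $t$. So we can choose $O$ that meets $J\times\mathbb T^N$ and satisfies $O_0\Subset O\Subset\check\Omega$. Choose $\delta<\varepsilon/4$ such that $O+W+W\subset\check\Omega$.

By Proposition 10 and Lemmas 5 and 12, $\mathcal Y^{\rm c}$ has selectors $\kappa^{\rm c}_{\tau,n}$ in $O$, with a profile $\psi^{\rm c}$ supported in $J$. Apply Proposition 11, translated in time, on $(\delta/4,3\delta/4)\times B(0,\delta/2)$. By Lemma 12, $\mathcal Y^{\rm d}$ has selectors $\kappa^{\rm d}_{\tau,n}$ in $W$, with a profile $\psi^{\rm d}$ supported in $(0,\delta)$.

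Scalar convolutions commute. So the kernels $\kappa^{\rm c}_{\tau,n}*\kappa^{\rm d}_{\tau,n}$ are selectors for $\mathcal Y$ in $O+W$, with profile $\psi^{\rm c}*\psi^{\rm d}$. They are bounded by Young's inequality. Lemma 13 gives the result.

*Step 2: Case (c).* Consider the vector family $\mathcal S_n=\{e^{tL(n)^\top}g:g\in\mathbb C^d\}$. By duality and (H.1), it satisfies the assumption of Lemma 12 with
$$O_0=(\delta/4,\delta/2)\times B(0,\delta/2),\qquad J=(\delta/2,\delta),\qquad O=W.$$
Let $\kappa_{\tau,n}$ be its matrix selectors, with profile $\psi$. Let $\Delta_{\tau,n}$ be their determinants in the commutative convolution algebra. These are scalar kernels, bounded in $L^2(W+\dots+W)$, with $d$ summands.

By the adjugate formula, $\Delta_{\tau,n}\star$ annihilates each component of every function annihilated by $\kappa_{\tau,n}\star$. So it annihilates $\mathcal Y_ke_k$ for $k\ne n$. On the mode $n$, it acts as $(\psi^{*d}e^{-i\tau t})\star$. Thus the $\Delta_{\tau,n}$ are selectors for $\mathcal Y$.

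For small $\delta$, a translate of the sum of $d+1$ copies of $W$ lies in $\check\Omega\cap\{t<\varepsilon\}$. Lemma 13 and translation invariance give the result. ∎

## 4 Description of the null-controllable states

### 4.1 Proof of Theorem 2

Fix $n$, and write $L,M,\Pi$ for $L(n),M(n),\Pi_n$. By finite-dimensional duality, the least $L^2(0,T)$ norm of a control that steers $X$ to zero for $X'=LX+Mu$ is
$$\operatorname{cost}_{T,n}(X)=\sup_g\frac{|ge^{TL}X|}{\|ge^{tL}M\|_{L^2(0,T)}}.$$
Here $g$ ranges over row vectors, and $0/0=0$. This cost is finite exactly when $X\in E_n$. Similarly,
$$p_n(X)=\sup_g\frac{|g\Pi X|}{\|ge^{-tL}\Pi M\|_{L^2(0,1)}}.\tag{8}$$
By Parseval's identity, $\mathcal N((0,T)\times\mathbb T^N)$ consists of the $f_0\in E$ whose modal costs are square summable. In view of (2), it suffices to prove that, for every $T>0$,
$$C_T^{-1}p_n(X)\le\operatorname{cost}_{T,n}(X)\le C_T\big(p_n(X)+|X|\big)\qquad(n\in\mathbb Z^N,\ X\in E_n).\tag{9}$$

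*Step 1: The conservative part.* Restrict the supremum defining the cost to rows $g=g'\Pi e^{-TL}$. By Lemma 5, the result is uniformly equivalent to (8). This gives the lower bound. It also gives the upper bound if $L(n)$ has no damped eigenvalue. For the remaining $n$, we may assume that $|n|$ is large.

*Step 2: Separation of the two parts.* Write $y=ge^{tL}M=y^{\rm c}+y^{\rm d}$, with $y^{\rm c}=ge^{tL}\Pi M$. Lemma 5 gives
$$\|y^{\rm d}\|_{L^2(T/2,T)}\le\epsilon_n\|y^{\rm d}\|_{L^2(0,T)},\qquad\epsilon_n=Ce^{-c_0T|n|^\gamma/4},$$
and
$$\|y^{\rm c}\|_{L^2(0,T)}\le C\|y^{\rm c}\|_{L^2(T/2,T)}\le C\|y\|_{L^2(0,T)}+C\epsilon_n\|y-y^{\rm c}\|_{L^2(0,T)}.$$
For large $|n|$, the norms of $y^{\rm c}$ and $y^{\rm d}$ on $(0,T)$ are therefore at most $C\|y\|_{L^2(0,T)}$. Step 1 then yields
$$|ge^{TL}\Pi X|\le Cp_n(X)\|y\|_{L^2(0,T)}.$$

*Step 3: The damped part.* Write $X=\sum_{j<d}L^jMx_j$ with $|x_j|\le|X|/\varsigma_n$. Then
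$$ge^{TL}(I-\Pi)X=\sum_{j<d}(\partial_t^jy^{\rm d})(T)\,x_j.$$
Rescale the interval of length $(|L|+2/T)^{-1}$ ending at $T$ to unit length. The function $y^{\rm d}$ then solves a monic ODE with bounded coefficients. Since $L$ grows polynomially, we get
$$|(\partial_t^jy^{\rm d})(T)|\le C|n|^C\|y^{\rm d}\|_{L^2(T/2,T)}\qquad(j<d).$$
Consequently,
$$|ge^{TL}(I-\Pi)X|\le C|n|^C\epsilon_n\varsigma_n^{-1}|X|\,\|y\|_{L^2(0,T)}.$$
The factor $|n|^C\epsilon_n\varsigma_n^{-1}$ is bounded by (H.3). This proves (9). ∎

One special case will be useful. Suppose that $\Pi_n$ has rank one, and let $\ell_n$ be a corresponding left eigenvector. If $\ell_nM(n)\ne0$, then (8) gives, uniformly in $n$,
$$p_n(X)\asymp|\ell_nX|/|\ell_nM(n)|.\tag{10}$$

### 4.2 The differential conditions on the circle

We now prove Theorem 3, apart from items 2 and 3. By Lemma 7, Theorem 2 applies, with $L(n)=-n^2B-inA-K$.

We use [BKL20, Propositions 5 and 7]. For $\mu\in\operatorname{Sp}A'$, there are matrices $P_\mu(z)$ and $R_\mu(z)$, holomorphic near $0$, with the following properties.

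- The $P_\mu$ are projections, and $P_\mu P_{\mu'}=0$ for $\mu\ne\mu'$.
- Their sum $P$ satisfies $P(0)=\operatorname{diag}(I_{d_{\rm h}},0)$, and $P(1/n)=\Pi_n$ for large $|n|$.
- For $z=1/n$, the projection $P_\mu$ commutes with $L(n)$, and $(L(n)+in\mu)P_\mu=R_\mu$.

Define the holomorphic matrix with $d$ rows
$$\mathcal K(z)=\big(R_\mu(z)^jP_\mu(z)M\big)_{\mu\in\operatorname{Sp}A',\ 0\le j<d}.$$

*Step 1: The Gramian.* For a row vector $g$, we have
$$ge^{-tL(n)}\Pi_nM=\sum_\mu e^{in\mu t}w_\mu(t),\qquad w_\mu(t)=ge^{-tR_\mu}P_\mu M.$$
Each $w_\mu$ solves a monic ODE of order $d$ with bounded coefficients. Its $L^2(0,1)$ norm, its $C^1([0,1])$ norm and the norm of its Cauchy data are thus uniformly equivalent. An integration by parts bounds the cross terms by $C|n|^{-1}\|w_\mu\|\|w_{\mu'}\|$.

Hence $gG_ng^*\asymp|g\mathcal K(1/n)|^2$ for large $|n|$. In particular, the range of $\mathcal K(1/n)$ is $\Pi_nE_n$, and for $X\in E_n$,
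$$p_n(X)\asymp\min\{|x|:\ \mathcal K(1/n)x=\Pi_nX\}.\tag{11}$$

*Step 2: The Smith form.* Over the ring of convergent power series, write $\mathcal K=U\Sigma V$. Here $U$ and $V$ are invertible at $0$, and the only nonzero entries of $\Sigma$ are $\Sigma_{jj}=z^{s_j}$, for $1\le j\le r$. Let $\ell_j$ be the rows of $U^{-1}$. By (11),
$$p_n(X)^2\asymp\sum_{j\le r}\big|n^{s_j}\ell_j(1/n)P(1/n)X\big|^2.$$
Define
$$Q_j(\xi)=\text{the polynomial part of }\ \xi^{s_j}\ell_j(1/\xi)P(1/\xi).$$
The discarded part is $O(1/n)$ at $\xi=n$. Since $f_0\in L^2$, it does not affect summability. This proves the formula for $\mathcal N((0,T)\times\omega)$.

*Step 3: The degrees.* For $j\le r$ and $z\ne0$, the column $u_j$ of $U$ lies in the range of $\mathcal K$. Hence $Pu_j=u_j$ and $\ell_iPu_j=\delta_{ij}$. These identities extend to $z=0$. So the rows $\ell_j(0)P(0)$ are independent, and they involve only the transport components. It follows that $\deg Q_j=s_j$ and $r\le d_{\rm h}$.

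If $s\ge s_*$, all of $E\cap H^s$ is null-controllable. Conversely, for large $|n|$, the vector $u_j(1/n)$ belongs to $\Pi_nE_n\subset E_n$. Its norm is comparable to $1$, and $p_n(u_j(1/n))\asymp|n|^{s_j}$. Data with coefficients $a_nu_j(1/n)$ then show that $s\ge s_j$ is necessary. This proves item 1.

### 4.3 Upper bound on the number of derivatives

Scan the columns of the Kalman matrix from left to right, and select a basis of its range over $\mathbb C(\xi)$. This basis has the form $L^{j_i}M_{a_i}$, for $1\le i\le q\le d$, where the $M_a$ are columns of $M$. The rank increases with each block until it becomes stationary, so $j_i\le i-1$.

For large $|n|$, these vectors form a basis of $E_n$. One of their maximal minors is a nonzero polynomial, and so its modulus is bounded below. Write $X\in E_n$ as $X=\sum_ix_iL(n)^{j_i}M_{a_i}$. Cramer's rule gives
$$|x_i|\le C|n|^{2\sum_{i'\neq i}j_{i'}}|X|.$$
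Moreover,
$$\Pi_nL(n)^jM=\sum_\mu(R_\mu-in\mu)^jP_\mu M.$$
For $j<d$, this is $\mathcal K(1/n)$ times a matrix of size $O(|n|^j)$. By (11),
$$p_n(X)\le C|n|^{2\sum_ij_i}|X|\le C|n|^{d(d-1)}|X|.$$
This proves item 2.

### 4.4 Optimality of the bound

Put $\nu=d(d-1)/2$. We build the system from its characteristic curve.

*Step 1: The curve.* We claim that there is a real polynomial $\chi(\lambda,w)$ of degree $d$ with the following properties. Its leading form is $\prod_i(\lambda-\beta_iw)$, where $0=\beta_1<\dots<\beta_d$. Its roots $\lambda_i(w)=\beta_iw+O(1)$, as $w\to\infty$, satisfy, for every polynomial $q$,
$$\deg q\le d-2\ \text{ and }\ q(\lambda_1(w),w)=O(w^{d-2-\nu})\quad\Longrightarrow\quad q=0.\tag{12}$$

Start from the projective curve $\prod_{k=1}^d(X-kY)=Z^d$. It is smooth, hence irreducible. The forms of degree $d-2$ make up a space of dimension $\nu$, and no nonzero one vanishes on the curve. Their Wronskian thus has finitely many zeros. At any other point, no nonzero form of degree $d-2$ vanishes to order $\nu$.

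Choose a real line close to $\{Z=0\}$ that avoids these zeros. It meets the curve transversally in $d$ real points. Send this line to infinity, and choose real linear coordinates in which the asymptotic slopes are $0=\beta_1<\dots<\beta_d$. At the point of slope $0$, the function $1/w$ is a local coordinate, and a form of degree $d-2$ reads $q/w^{d-2}$. This gives (12).

*Step 2: The matrices.* Let $\mathcal H$ be the space of real polynomials $q$ of degree at most $d-1$ such that $q(\lambda_1,w)=O(w^{d-1-\nu})$. This imposes $\nu$ linear conditions on a space of dimension $\nu+d$, so $\dim\mathcal H\ge d$. Define
$$\Theta q=\lim_{w\to\infty}w^{1-d}\big(w^\nu q(\lambda_1,w),\,q(\lambda_2,w),\dots,q(\lambda_d,w)\big)\in\mathbb R^d.$$
If $\Theta q=0$, the part of $q$ of degree $d-1$ vanishes at the $d$ points $(\beta_i,1)$, so it is zero. Then (12) gives $q=0$. Thus $\Theta$ is bijective. Let $q_1,\dots,q_d$ be the preimages of the canonical basis, and put $\mathbf q=(q_1,\dots,q_d)^\top$.

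The polynomial $(\lambda-\beta_jw)q_j$ is $O(w^{d-1-\nu})$ on the first branch and $O(w^{d-1})$ on the others. Its part of degree $d$ is therefore a multiple of the leading form of $\chi$. So it belongs to $\mathcal H+\mathbb R\chi$. Hence there is a real matrix $K$ such that, with $B=\operatorname{diag}(\beta_i)$,
$$(wB+K)\mathbf q=\lambda\mathbf q\quad\text{on }\{\chi=0\}.$$
Let $M\in\mathbb R^d$ be the coefficient of $\lambda^{d-1}$ in $\mathbf q$, and take $A=I_d$. This is a system (1) with $d_{\rm h}=1$.

*Step 3: Conclusion.* Lagrange interpolation gives
$$M=\sum_iv_i(w),\qquad v_i(w)=\frac{\mathbf q(\lambda_i,w)}{\prod_{k\ne i}(\lambda_i-\lambda_k)}.$$
The $v_i$ are eigenvectors of $wB+K$. As $w\to\infty$, the matrix with columns $w^\nu v_1,v_2,\dots,v_d$ converges to an invertible diagonal matrix.

The Kalman determinant of $(wB+K,M)$ equals
$$\det(v_1,\dots,v_d)\prod_{i<k}(\lambda_k-\lambda_i).$$
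It is a polynomial in $w$ with a finite nonzero limit at infinity, so it is a nonzero constant. Since $L(n)=-in-(n^2B+K)$, we get $E_n=\mathbb C^d$ for every $n$.

Finally, $\Pi_nM=v_1(n^2)$ has norm comparable to $|n|^{-2\nu}$, while $p_n(\Pi_nM)\asymp1$ by (10). Hence $s_*=2\nu=d(d-1)$. This completes the proof of Theorem 3. ∎

## 5 Three applications

### 5.1 Systems of two equations

**Proposition 14.** *Consider (1) with $d=2$, $M=(0,1)^\top$ and $T>T^*$. Let $a_{12}$ and $k_{12}$ be the upper right entries of $A$ and $K$. Then*
$$\mathcal N((0,T)\times\omega)=\begin{cases}E\cap(H^1\times L^2)&\text{if }a_{12}\ne0,\\ H^2\times L^2&\text{if }a_{12}=0\text{ and }k_{12}\ne0.\end{cases}$$

The inclusions $\supset$ were proved in [KL23, §5]. The second equality proves the conjecture made there.

*Proof.* For large $|n|$, the conservative left eigenvector is $\ell_n=(1,\beta_n)$, with
$$\beta_n=-\frac{ina_{12}+k_{12}}{Dn^2+O(n)}.$$
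By (10), $p_n(X)\asymp|X_1/\beta_n+X_2|$. We have $|\beta_n|\asymp|n|^{-1}$ in the first case and $|\beta_n|\asymp|n|^{-2}$ in the second. In the second case, $E_n=\mathbb C^2$ for all $n$. Theorem 2 gives the result. ∎

### 5.2 A compressible fluid controlled by heating

Let $\bar v\in\mathbb R^N$ and $\mathrm D_t=\partial_t+\bar v\cdot\nabla$. Consider the linearized Navier–Stokes–Fourier system
$$\begin{cases}\mathrm D_t\rho+\operatorname{div}v=0,\\ \mathrm D_tv-\nu_1\Delta v-\nu_2\nabla\operatorname{div}v+a\nabla\rho+b\nabla\theta=0,\\ \mathrm D_t\theta-\nu_3\Delta\theta+b\operatorname{div}v=u\mathbf 1_\Omega,\end{cases}$$
where $a,b,\nu_1,\nu_3$ and $\nu:=\nu_1+\nu_2$ are positive. It has $N+2$ equations and one control.

**Proposition 15.** *Assume that $\Omega$ meets every curve $t\mapsto(t,x_0+t\bar v)$. An $L^2$ datum $(\rho_0,v_0,\theta_0)$ is null-controllable if and only if $\rho_0$ has mean zero, $v_0$ is the gradient of a periodic function, and*
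$$v_0+\nu\nabla\rho_0\in H^1(\mathbb T^N)^N.$$

The condition bears on the linearized effective velocity, a classical unknown in compressible flow. In particular, the exact space need not be a product of Sobolev spaces.

*Proof.* This is a parabolic-transport system with $\mathcal V=\{\bar v\}$. Put $q=\operatorname{div}v$. In the moving frame, the Fourier coefficients satisfy
$$\rho'=-q,\qquad q'=|n|^2(a\rho-\nu q+b\theta),\qquad\theta'=-bq-\nu_3|n|^2\theta+u.$$
The divergence-free part of $v$ solves an uncontrolled heat equation.

The space $E_0$ is the temperature axis. For $n\ne0$, $E_n$ is defined by $c_n(v)\parallel n$. The first three Kalman columns form a triangular basis of $E_n$, with diagonal entries of moduli $1$, $b|n|$ and $b|n|^2$. So (H.3) holds.

For large $|n|$, the conservative eigenvalue in the moving frame is $\lambda=O(1)$. Its left eigenvector is the linear form $\alpha\rho+q+\beta\theta$, where
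$$\beta=\frac{b|n|^2}{\nu_3|n|^2+\lambda}\longrightarrow\frac b{\nu_3},\qquad\alpha=-\nu|n|^2-b\beta-\lambda.$$
By (10) and Theorem 2, a datum in $E$ is null-controllable exactly when $\operatorname{div}v_0+\nu\Delta\rho_0\in L^2$. Since $v_0+\nu\nabla\rho_0$ is a gradient, this is the stated condition. ∎

### 5.3 Simultaneous control of two conservative equations

**Proposition 16.** *Let $P_1,P_2$ be real polynomials on $\mathbb R^N$. Assume that each equation $\partial_tf_j=iP_j(D_x)f_j+u$ is null-controllable from an open set $\Omega_0\Subset\Omega$. Two $L^2$ data $\varphi_1,\varphi_2$ can be steered to zero by the same control $u\in L^2(\Omega)$ if and only if*
$$\sum_n\frac{|c_n(\varphi_1-\varphi_2)|^2}{\delta_n^2}<\infty,\qquad\delta_n=\min(1,|P_1(n)-P_2(n)|),$$
*where the numerator must vanish whenever $\delta_n=0$.*

No additional time is needed, however the two characteristic varieties meet.

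*Proof.* Case (a) applies to $L=i\operatorname{diag}(P_1,P_2)$ and $M=(1,1)^\top$. There are no damped eigenvalues, so (H.3) holds. We have
$$gG_ng^*\asymp|g_1+g_2|^2+\delta_n^2|g_1-g_2|^2.$$
Hence $p_n(X)^2\asymp|X_1+X_2|^2+\delta_n^{-2}|X_1-X_2|^2$ on $E_n$, and Theorem 2 gives the result. ∎

## References

[ABDG09] F. Ammar-Khodja, A. Benabdallah, C. Dupaix, M. González-Burgos, *A Kalman rank condition for the localized distributed controllability of a class of linear parabolic systems*, J. Evol. Equ. 9 (2009).

[Beu89] A. Beurling, *Collected Works, Vol. 2: Harmonic Analysis*, Birkhäuser, 1989.

[BKL20] K. Beauchard, A. Koenig, K. Le Balc'h, *Null-controllability of linear parabolic-transport systems*, J. Éc. polytech. Math. 7 (2020). Numbering as in arXiv:1907.09276.

[CL14] J.-M. Coron, P. Lissy, *Local null controllability of the three-dimensional Navier–Stokes system with a distributed control having two vanishing components*, Invent. Math. 198 (2014).

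[CMRR14] S. Chowdhury, D. Mitra, M. Ramaswamy, M. Renardy, *Null controllability of the linearized compressible Navier Stokes system in one dimension*, J. Differential Equations 257 (2014).

[DLL14] B. Dehman, J. Le Rousseau, M. Léautaud, *Controllability of two coupled wave equations on a compact manifold*, Arch. Ration. Mech. Anal. 211 (2014).

[Har89] A. Haraux, *Séries lacunaires et contrôle semi-interne des vibrations d'une plaque rectangulaire*, J. Math. Pures Appl. 68 (1989).

[Hör83] L. Hörmander, *The Analysis of Linear Partial Differential Operators II*, Springer, 1983.

[JL99] D. Jerison, G. Lebeau, *Nodal sets of sums of eigenfunctions*, in Harmonic Analysis and Partial Differential Equations, Univ. Chicago Press, 1999.

[Kah62] J.-P. Kahane, *Pseudo-périodicité et séries de Fourier lacunaires*, Ann. Sci. École Norm. Sup. 79 (1962).

[KL23] A. Koenig, P. Lissy, *Null-controllability of underactuated linear parabolic-transport systems with constant coefficients*, arXiv:2301.00471.

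[LL17] T. Liard, P. Lissy, *A Kalman rank condition for the indirect controllability of coupled systems of linear operator groups*, Math. Control Signals Systems 29 (2017).

[LPT26a] H. Lhachemi, C. Prieur, E. Trélat, *Controllability of wave-heat and heat-wave cascades*, arXiv:2601.18212.

[LPT26b] H. Lhachemi, C. Prieur, E. Trélat, *Null-controllable data for cascade heat equations: almost sharp spectral spaces and modal critical times*, arXiv:2610.14134.

[LR95] G. Lebeau, L. Robbiano, *Contrôle exact de l'équation de la chaleur*, Comm. Partial Differential Equations 20 (1995).

[LZ98] G. Lebeau, E. Zuazua, *Null-controllability of a system of linear thermoelasticity*, Arch. Ration. Mech. Anal. 141 (1998).

[LZ19] P. Lissy, E. Zuazua, *Internal observability for coupled systems of linear partial differential equations*, SIAM J. Control Optim. 57 (2019).

[McC48] N. H. McCoy, *Rings and Ideals*, Carus Mathematical Monographs 8, 1948.

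[Mil10] L. Miller, *A direct Lebeau–Robbiano strategy for the observability of heat-like semigroups*, Discrete Contin. Dyn. Syst. Ser. B 14 (2010).

[Oli26] G. Olive, *Compactness-uniqueness method for null controllability*, arXiv:2611.14790.

[Sim26] Y. Simpore, *An abstract observability criterion via translation hulls, with applications to transport systems*, arXiv:2611.20120.
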